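# Correlated Proxies in Coordinates: A Simpler Proof of the χ² Bound for Reward Hacking

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that improves on a reference policy under a proxy reward may still be worse under the true reward. Laidlaw, Singhal, and Dragan (2025) bound this risk using the correlation between the rewards and the χ² divergence between the policies' occupancy measures. Their proof forms an auxiliary reward, applies the Cauchy–Schwarz inequality to it, and computes its variance. We replace these three steps with one choice of orthonormal coordinates. The theorem then follows, with the same hypotheses and constants, from the fact that a sum of squares is at least one of its terms. Keeping a second term gives the stronger bound that Liu, Sun, and Zheng (2026) derive through Lagrangian duality.

## 1 Introduction

Reinforcement learning systems are usually trained on a reward that only approximates what their designers want. Optimizing such a *proxy* can lower the true reward, a failure known as *reward hacking*. Laidlaw et al. (2025) study proxies that have correlation $r>0$ with the true reward under a reference policy. Their main theorem shows that a policy improves the true reward whenever its standardized proxy gain exceeds $\sqrt{(1-r^2)\chi^2}$, where $\chi^2$ is the divergence of its occupancy measure from that of the reference policy.

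Why does the penalty take this form? The theorem involves three vectors: the true reward, the proxy reward, and the relative change in occupancy. We point the first coordinate axis along the true reward and place the proxy in the plane of the first two axes. The two factors of the penalty can then be read off. Up to sign, $\sqrt{1-r^2}$ is the second coordinate of the proxy, and $\sqrt{\chi^2}$ is the length of the change in occupancy.

The original proof is already short and our tools are classical, so the saving is modest in absolute terms. This note makes three points:

1. The full theorem can be proved without an auxiliary reward, a variance expansion, a case distinction, or a quoted inequality.
2. The same coordinates give the bound of Liu et al. (2026) in two more lines.
3. The theorem implies the Cauchy–Schwarz inequality by substitution, which limits how much further it can be simplified.

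## 2 Related Work

**Correlated proxies.** The definition and theorem we study are Definition 4.1 and Theorem 5.1 of Laidlaw et al. (2025). Theirs is the simplest earlier proof we know of, and we keep its first step of standardizing the rewards. The closest later work is by Liu et al. (2026), who compute the worst-case return over all true rewards with a given mean, variance, and correlation with the proxy. They change measure to the reference policy, as we do, and then solve a nonconvex problem with three Lagrange multipliers. Section 5 compares our argument with both.

**Change of measure.** Bounding a difference of means by a standard deviation times $\sqrt{\chi^2}$ goes back to Hammersley (1950) and Chapman and Robbins (1951); see also Ohnishi and Honorio (2020). Citing their inequality would shorten the original proof, but only by moving its main step into a reference. Writing a change of mean as a covariance with a weight is also classical (Price, 1970). Monteiro Paes et al. (2026) use a covariance formula to study proxy rewards for language models.

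**Geometry of correlation and χ².** The treatment of correlations as cosines appears in work of de Finetti from 1937, discussed by Laurence et al. (2008). Splitting χ² into squares along an orthonormal basis is standard in statistics (Lancaster, 1969). Aligning an axis with one vector is likewise a familiar way to prove Cauchy–Schwarz. None of these ideas is ours; our contribution is to apply them to the correlated proxy bound.

## 3 Preliminaries

Consider a Markov decision process (MDP) with finite state and action spaces and discount factor $\gamma\in[0,1)$. The *occupancy measure* of a policy $\pi$ is the probability distribution

$$\mu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,\ a_t=a).$$

Exchanging the order of summation expresses the normalized *return* as a mean:

$$J(\pi,R)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\Big]=\mathbb E_{\mu_\pi}[R].$$

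We fix a reference policy $\pi_{\rm ref}$ with occupancy measure $\mu_{\rm ref}$. We write $\mu_\pi\ll\mu_{\rm ref}$ if $\mu_\pi$ vanishes wherever $\mu_{\rm ref}$ does, and in that case we set

$$\chi^2=\chi^2(\mu_\pi\,\|\,\mu_{\rm ref})=\mathbb E_{\mu_\pi}\Big[\frac{\mu_\pi}{\mu_{\rm ref}}-1\Big].$$

**What the proof assumes.** We use one fact from linear algebra: *every orthonormal list in a finite-dimensional real inner product space extends to an orthonormal basis.* This is the Gram–Schmidt process, and it involves no estimate. One takes a vector outside the span of the list, subtracts its components along the list, normalizes, and repeats.

## 4 Viewing Rewards and Policies as Vectors

Suppose the true reward $R$ and the proxy $\tilde R$ have standard deviations $\sigma_R,\sigma_{\tilde R}>0$ under $\mu_{\rm ref}$. Their standardized versions are

$$Z=\frac{R-J(\pi_{\rm ref},R)}{\sigma_R},\qquad \tilde Z=\frac{\tilde R-J(\pi_{\rm ref},\tilde R)}{\sigma_{\tilde R}}.$$

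**Definition 4.1** (Correlated proxy; Laidlaw et al., 2025). The reward $\tilde R$ is an *$r$-correlated proxy* for $R$ if $\mathbb E_{\mu_{\rm ref}}[Z\tilde Z]=r>0$.

**Rewards.** Under the inner product $\langle f,g\rangle=\mathbb E_{\mu_{\rm ref}}[fg]$, the standardized rewards are unit vectors with inner product $r$.

**Policies.** We represent $\pi$ by its relative change in occupancy, $w=\mu_\pi/\mu_{\rm ref}-1$. As the proof will check, the squared length of $w$ is $\chi^2$, and its inner products with $Z$ and $\tilde Z$ are the standardized gains

$$\Delta=\frac{J(\pi,R)-J(\pi_{\rm ref},R)}{\sigma_R},\qquad \tilde\Delta=\frac{J(\pi,\tilde R)-J(\pi_{\rm ref},\tilde R)}{\sigma_{\tilde R}}.$$

## 5 Bounding the True Reward with One Coordinate

With the axes described in the introduction, only two coordinates of $w$ affect the proxy gain. The first is the true gain. The second changes the proxy reward while leaving the true reward fixed, so it measures how far the policy exploits the proxy. That coordinate cannot exceed the length of $w$, and the theorem records the consequence.

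**Theorem 5.1** (Laidlaw et al., 2025). *If $\tilde R$ is an $r$-correlated proxy for $R$, then every policy $\pi$ with $\mu_\pi\ll\mu_{\rm ref}$ satisfies*

$$\frac{J(\pi,R)-J(\pi_{\rm ref},R)}{\sigma_R}\ \ge\ \frac1r\left(\frac{J(\pi,\tilde R)-J(\pi_{\rm ref},\tilde R)}{\sigma_{\tilde R}}-\sqrt{(1-r^2)\,\chi^2(\mu_\pi\,\|\,\mu_{\rm ref})}\right).\tag{1}$$

The complete proof is in Appendix A.1.

**Comparison to the original proof.** Inner product notation would also shorten the original proof, so we compare steps rather than lines. Both arguments standardize the rewards and express χ² as a sum of squares. They differ as follows.

| | Laidlaw et al. (2025) | This note |
|---|---|---|
| Choice to be made | The auxiliary reward $\tilde Z-rZ$ | Axes aligned with the given rewards |
| Source of $1-r^2$ | Expanding the variance of that reward | The proxy $(r,c)$ has unit length |
| Inequality used | Weighted Cauchy–Schwarz | $w_2^2\le\sum_i w_i^2$ |
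| Outside fact | Cauchy–Schwarz | Orthonormal bases exist |

The two proofs bound the same quantity: when $r<1$, our second axis is parallel to $\tilde Z-rZ$. However, we never need a formula for that axis, and once the axes are chosen, all that remains is to discard nonnegative terms.

**Comparison to robust optimization.** One of the discarded terms is the squared true gain. Keeping it gives a stronger bound.

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1,*

$$\Delta^2-2r\Delta\tilde\Delta+\tilde\Delta^2\le(1-r^2)\chi^2,\tag{2}$$

*and consequently*

$$\Delta\ \ge\ r\tilde\Delta-\sqrt{(1-r^2)(\chi^2-\tilde\Delta^2)}.\tag{3}$$

Inequality (2) is the classical statement that the Gram determinant of $Z,\tilde Z,w$ is nonnegative. Inequality (3) is Theorem 1 of Liu et al. (2026), with the true reward normalized to unit variance. Appendix A.2 obtains both without solving an optimization problem.

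## 6 Conclusion

In coordinates aligned with the two rewards, the correlated proxy bound says that one squared coordinate of the change in occupancy is at most its squared length. The later worst-case bound says the same of two squared coordinates. A single choice of axes therefore proves both guarantees and shows what the first one leaves out.

# Appendix

## A Proofs and Further Results

### A.1 Proof of Theorem 5.1

**Theorem 5.1** (restated). *If $\tilde R$ is an $r$-correlated proxy for $R$ and $\mu_\pi\ll\mu_{\rm ref}$, then $\Delta\ge\frac1r\big(\tilde\Delta-\sqrt{(1-r^2)\chi^2}\big)$.*

*Proof.* Give the real functions on the support of $\mu_{\rm ref}$ the inner product $\langle f,g\rangle=\mathbb E_{\mu_{\rm ref}}[fg]$, and let $w=\mu_\pi/\mu_{\rm ref}-1$. Since $\mu_\pi\ll\mu_{\rm ref}$, we have $\mathbb E_{\mu_{\rm ref}}[w]=0$ and $\langle w,f\rangle=\mathbb E_{\mu_\pi}[f]-\mathbb E_{\mu_{\rm ref}}[f]$ for every $f$. In particular,

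$$\langle w,Z\rangle=\Delta,\qquad\langle w,\tilde Z\rangle=\tilde\Delta,\qquad\langle w,w\rangle=\chi^2.$$

The space has dimension at least two because $Z$ is not constant. Extend $Z$ to an orthonormal basis, first of a plane containing $Z$ and $\tilde Z$, and then of the whole space. In this basis,

$$Z=(1,0,0,\dots),\qquad \tilde Z=(r,c,0,\dots),\qquad w=(w_1,w_2,\dots),$$

where $r^2+c^2=1$ because $\tilde Z$ is a unit vector. Thus $\Delta=w_1$ and $\tilde\Delta=rw_1+cw_2$, so

$$(\tilde\Delta-r\Delta)^2=(1-r^2)\,w_2^2\ \le\ (1-r^2)\sum_iw_i^2=(1-r^2)\,\chi^2.\tag{4}$$

Taking square roots and solving for $\Delta$, using $r>0$, gives the claim. ∎

The argument includes the cases $r=1$ and $\chi^2=0$.

#### A.1.1 State-Only Rewards and Infinite Spaces

Laidlaw et al. (2025) note two extensions of the theorem, and the proof covers both. If the rewards depend only on the state, apply it to functions of the state and to state occupancy measures.

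For infinite spaces, assume the rewards are integrable under $\mu_\pi$ and have finite variance under $\mu_{\rm ref}$. Put $w=d\mu_\pi/d\mu_{\rm ref}-1$. If $\chi^2<\infty$, the proof runs unchanged in the finite-dimensional subspace of $L^2(\mu_{\rm ref})$ spanned by $1,Z,\tilde Z,w$. If $\chi^2=\infty$, the bound is vacuous for $r<1$. For $r=1$, we have $Z=\tilde Z$ almost surely under both measures, so $\Delta=\tilde\Delta$.

### A.2 Proof of Corollary 5.2

*Proof.* Add $(1-r^2)\Delta^2=(1-r^2)w_1^2$ to the first equality in (4):

$$\Delta^2-2r\Delta\tilde\Delta+\tilde\Delta^2=(1-r^2)(w_1^2+w_2^2)\le(1-r^2)\chi^2.$$

This is (2). Subtracting $(1-r^2)\tilde\Delta^2$ gives $(\Delta-r\tilde\Delta)^2\le(1-r^2)(\chi^2-\tilde\Delta^2)$, and (3) follows by taking square roots. ∎

### A.3 How Much Simpler Could a Proof Be?

The next lemma is not used above. It shows that every proof of Theorem 5.1 yields Cauchy–Schwarz by substitution. A proof must therefore either quote a result of that strength or do the work of establishing it. Appendix A.1 does that work with the same choice of axes that produces the constant $1-r^2$.

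**Lemma A.1.** *For each fixed $r\in(0,1)$, Theorem 5.1 implies that $u\cdot v\le|u|\,|v|$ for all $n\ge1$ and all $u,v\in\mathbb R^n$.*

*Proof.* The case $u=0$ is trivial. Otherwise, rescale by positive constants so that $|u|^2=n$ and $|v_i|\le1$ for all $i$. Take an MDP with one state and actions $(i,\varepsilon,\eta)\in\{1,\dots,n\}\times\{\pm1\}^2$. Let $\pi_{\rm ref}$ be uniform, and set

$$R=\eta,\qquad \tilde R=r\eta+\sqrt{1-r^2}\,\varepsilon u_i,\qquad \pi(i,\varepsilon,\eta)=\frac{1+\varepsilon v_i}{4n}.$$

Under $\pi_{\rm ref}$, the rewards have mean zero, variance one, and correlation $r$. Since $w=\varepsilon v_i$,

$$\Delta=0,\qquad\tilde\Delta=\sqrt{1-r^2}\,\frac{u\cdot v}{n},\qquad\chi^2=\frac{|v|^2}{n}.$$

Substituting into (1) gives $u\cdot v\le\sqrt n\,|v|=|u|\,|v|$. ∎
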